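# Polynomial Algorithms and Lower Bounds for Single Item Lot Sizing Models with Bounded Linear Outsourcing and Concave Inventory Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A refinery with limited tank space can cover a shortage by backlogging or by outsourcing. Under backlogging alone, its lot sizing problem can be solved with $O(T^2)$ evaluations of general concave inventory cost functions, where $T$ is the number of periods. We ask how many evaluations are needed when a bounded quantity can be outsourced in each period at a linear cost. Production is uncapacitated with concave costs, and demands and bounds are integers. Let $D$ be the total demand and $N$ the number of periods in which backlogging is allowed. We give an exact algorithm that uses $O((N+1)T^3\log D)$ evaluations and runs in $O((N+1)T^3\log T\log D)$ time. We prove unconditionally that $\Omega((N+1)T^3)$ evaluations are necessary in the worst case, even for randomized algorithms and $D=O(T^3)$. For polynomially bounded demand, the answer is therefore $T^3$ for outsourcing alone and $T^4$ for the two policies together, up to a logarithmic factor. The size of the outsourcing bound also matters. With unlimited backlogging, $O(T^3\log D)$ evaluations suffice if no period may outsource more than its demand, whereas $\Omega(T^4)$ are necessary if just two periods may do so.

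**Keywords:** Lot sizing, bounded inventory, outsourcing, backlogging, concave costs, dynamic programming, lower bounds

## 1 Introduction

This paper starts from the crude oil procurement problem of Chu and Chu (2007). A refinery receives large shipments, which play the role of production, and stores them in tanks of limited capacity. Under one managerial policy it may backlog part of its requirement. Under another it may buy oil locally, up to the requirement of the period. These purchases are called outsourcing.

Chu and Chu treat inventory costs differently under the two policies. Their backlogging algorithm accepts arbitrary concave functions and only needs to evaluate them. Their algorithm for bounded outsourcing needs linear functions. There is a reason for this difference. Along a subplan, each period may outsource nothing or its full bound, so the candidate inventory levels are subset sums. Linear holding costs allow the periods to be ranked by price, and concave ones do not. We ask how much of a concave inventory cost function must be examined under each policy, and under both together.

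Earlier work concerns three families of models.

- **Bounded inventory with backlogging.** Love (1973) solved the model with concave costs in $O(T^3)$ time. Chu and Chu (2007) obtained $O(T^2)$ for linear production costs with fixed charges. Hwang and van den Heuvel (2012) obtained $O(T^2)$ for general concave production costs.

- **Bounded inventory with outsourcing or lost sales.** With linear holding and outsourcing costs, Chu and Chu (2007) obtained $O(T^2\log T)$, and Chu et al. (2013) obtained $O(T^4\log T)$ when backlogging is also allowed. Hwang et al. (2013) gave a polynomial algorithm for lost sales with concave production costs. Zhong et al. (2016) allow concave holding costs in a stockout model, where a period may outsource only when no stock is left.

- **Capacitated models with concave costs.** Arbitrary capacities with fixed charges are NP-hard (Florian et al. 1980), which is why we keep the outsourcing costs linear. The algorithms of Koca et al. (2014) and Papadopoulos (2026) need a fixed number of breakpoints common to all periods. That of Mehiri et al. (2026) needs the sums of capacities to lie on a polynomial grid. Outsourcing bounds equal to arbitrary demands satisfy neither condition.

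We know of no published polynomial algorithm that combines general concave holding costs, bounded inventory and outsourcing bounded by demand, when stock may be conserved for later periods.

The closest technique comes from vehicle routing. Hashimoto et al. (2006) solve a timing problem on a path, with convex costs on consecutive differences and arbitrary piecewise linear costs on the variables. They follow the convex pieces of the value function, and their bound is polynomial in the number of linear pieces of the input. A general concave function has no useful bound on this number. Lower bounds on oracle calls were proved for inventory problems with general monotone costs by Halman et al. (2012). Our lower bounds must respect concavity.

We first show that the value functions have only $O((N+1)T^2)$ points of strict convexity, which we call corners, however many pieces the costs have. The reason is that only a set of corners with nondecreasing slopes can be duplicated by outsourcing, and concave costs cannot lengthen such a set. This gives an algorithm with $O((N+1)T^3\log D)$ evaluations for integer data. We then construct instances on which $\Omega((N+1)T^3)$ evaluations are necessary. Finally, under unlimited backlogging, the bound "outsource at most the demand" turns out to separate a cubic problem from a quartic one.

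Our algorithms are polynomial but not strongly polynomial. One subcase also remains open: with outsourcing bounded by demand *and* limited backlogging, we only place the number of evaluations between $\Omega(T^3)$ and $O((N+1)T^3\log D)$.

Section 2 states the model. Section 3 counts corners. Section 4 presents the algorithms and Section 5 the lower bounds. Section 6 concludes, and the longer proofs are in the appendices.

## 2 Mathematical Formulation

We keep the notation of Chu and Chu (2007) where possible.

- $T$: number of periods
- $d_t\ge 0$: demand of period $t$, with $d_{0,t}=d_1+\dots+d_t$ and $D=d_{0,T}$
- $S_{t,-1}\le 0\le S_{t,1}$: inventory bounds, both zero for $t=0$ and $t=T$
- $N$: number of periods with $S_{t,-1}<0$
- $u_t\ge 0$, $\lambda_t$: outsourcing bound and unit outsourcing cost
- $p_t(\cdot)$, $h_t(\cdot)$: production and inventory cost functions
- $x_t$, $L_t$, $I_t$: production, outsourcing and inventory levels

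The problem is

$$\text{Minimize } \sum_{t=1}^T\,[\,p_t(x_t)+\lambda_tL_t+h_t(I_t)\,]\tag{1}$$

subject to $I_0=0$ and, for $t=1,\dots,T$,

$$I_t=I_{t-1}+x_t+L_t-d_t,\qquad S_{t,-1}\le I_t\le S_{t,1},\qquad 0\le L_t\le u_t,\qquad x_t\ge0.\tag{2}$$

The outsourcing model of Chu and Chu has $u_t=d_t$ and $N=0$. Our assumptions are as follows.

- The function $p_t$ is concave on $[0,\infty)$ with $p_t(0)=0$. This includes fixed charges.
- The function $h_t$ is concave on $[S_{t,-1},0]$ and on $[0,S_{t,1}]$, with $h_t(0)=0$.
- These functions are accessed by evaluation. An evaluation, an arithmetic operation and a comparison each take unit time.
- Demands and bounds are integers. Without loss of generality, $u_t\le D$ and $S_{t,1}\le D$. We write $\log D$ for $\log(D+2)$.
- The lower bounds are *actuated* in the sense of Chu and Chu, that is, $S_{t,-1}\ge S_{t-1,-1}-d_t$. Raising them in one forward pass achieves this without losing a feasible plan.

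Backlogging is called *unlimited* if $S_{t,-1}=-d_{0,t}$ for all $t<T$.

Once the sign of every $I_t$ is fixed, (1) is a concave function on a bounded network flow polytope with integer vertices. Some optimal plan is therefore integer. From now on, levels are integers and $[a,b]$ denotes an interval of integers.

## 3 Corners and general properties

Let $V_t(I)$ be the least cost of periods $1,\dots,t$ with $I_t=I$. We have $V_0(0)=0$, and each period is processed in three steps:

$$A_t(y)=\min_{0\le L\le u_t}\{V_{t-1}(y-L)+\lambda_tL\},\tag{3}$$

$$B_t(y)=\min_{x\ge0}\{A_t(y-x)+p_t(x)\},\tag{4}$$

$$V_t(I)=B_t(I+d_t)+h_t(I),\qquad I\in[S_{t,-1},S_{t,1}].\tag{5}$$

Functions equal $+\infty$ outside their domains. Since the lower bounds are actuated, $V_t$ is finite exactly on $[S_{t,-1},S_{t,1}]$. The optimal value is $V_T(0)$.

Put $f_t(y)=V_{t-1}(y)-\lambda_ty$. For $y$ in the domain of $A_t$, let $\varphi_t(y)$ be the smallest minimizer of $f_t$ over the *window* $[y-u_t,y]$. Then

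$$A_t(y)=V_{t-1}(\varphi_t(y))+\lambda_t\,(y-\varphi_t(y)).\tag{6}$$

**Definition 1** Let $f(y)$ be finite. A *price* of $f$ at $y$ is a real number $r$ such that

$$f(y)-f(y-1)<r<f(y+1)-f(y).$$

The open interval of these prices is denoted by $P_f(y)$. If it is nonempty, $y$ is a *corner* of $f$. The levels $S_{t,-1}$, $0$ and $S_{t,1}$ are *special*, and the other corners of $V_t$ are *inner* corners.

Thus $y$ is a corner if and only if $f(y-1)+f(y+1)>2f(y)$. In particular, a finite end of the domain is a corner.

**Definition 2** Corners $y_1<\dots<y_k$ form a *chain* if they have respective prices $r_1\le\dots\le r_k$. A *valley* of period $t$ is a level $v$ such that $f_t(v-1)>f_t(v)\le f_t(v+1)$.

For small $\varepsilon>0$, the number $\lambda_t-\varepsilon$ is a price of $V_{t-1}$ at every valley of period $t$. Hence **the valleys form a chain**.

The next three properties trace a corner backward through (3)–(5). The first two are proved in Appendices A and B.

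**Property 1** *The map $\varphi_t$ is nondecreasing. If $r\in P_{A_t}(y)$ and $v=\varphi_t(y)$, then $r\in P_{V_{t-1}}(v)$. Moreover, $v<y$ implies $r>\lambda_t$, and $v>y-u_t$ implies $r<\lambda_t$. In particular, $v\in\{y,y-u_t\}$.*

**Property 2** *For every $y$ in the domain of $B_t$, we have $P_{B_t}(y)\subseteq P_{A_t}(y)$. Furthermore, $B_t(y)=\min\{A_t(y),W_t(y)\}$, where*

$$W_t(y)=\min\{A_t(c)+p_t(y-c)\;:\;c\le y,\ c\text{ is a corner of }A_t\}.\tag{7}$$

Write $g_t(I)=h_t(I+1)-h_t(I)$.

**Property 3** *If $I$ is an inner corner of $V_t$ with price $r$, then $r-g_t(I)\in P_{A_t}(I+d_t)$.*

**Proof.** Since $I$ is not special, concavity gives $h_t(I)-h_t(I-1)\ge g_t(I)$. By (5), $r-g_t(I)$ is a price of $B_t$ at $I+d_t$. Now apply Property 2. ■

By Properties 1 and 3, the level $\varphi_t(I+d_t)$ is a corner of $V_{t-1}$. We call it the *parent* of the inner corner $I$. The following property is the basis of the paper.

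**Property 4** *Let $k$ inner corners of $V_t$, all of the same sign, form a chain. Then their parents contain a chain of $V_{t-1}$ with at least $k-1$ elements.*

**Proof.** Let the corners be $J_1<\dots<J_k$, with prices $r_1\le\dots\le r_k$. The function $g_t$ is nonincreasing on them, so the numbers $r'_i=r_i-g_t(J_i)$ are nondecreasing. By Properties 1 and 3, the parents are nondecreasing and $r'_i$ is a price of the $i$th parent.

Suppose that $J_i$ and $J_{i+1}$ have the same parent $v$. Then $u_t>0$ and $v=J_i+d_t=J_{i+1}+d_t-u_t$. Property 1 gives $r'_i<\lambda_t<r'_{i+1}$. This can hold for at most one $i$. Deleting one repeated parent leaves a chain. ■

**Property 5** *If $V_{t-1}$ has $\kappa$ corners and period $t$ has $m$ valleys, then $A_t$ has at most $\kappa+m$ corners and $V_t$ has at most $\kappa+m+3$.*

**Proof.** By Property 1, $\varphi_t$ maps corners of $A_t$ to corners of $V_{t-1}$, and each image has at most two preimages. If $v$ has two, it has a price below $\lambda_t$ and a price above $\lambda_t$. Then $\lambda_t$ is a price at $v$, so $v$ is a valley. The bound for $V_t$ follows from Property 3. ■

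**Theorem 1** *Every chain of $V_t$ has at most $(N+1)(4t+1)$ elements. Consequently, each period has $O((N+1)T)$ valleys, and $A_t$ and $V_t$ have $O((N+1)T^2)$ corners.*

**Proof.** Let $N_t$ count the periods $s\le t$ with $S_{s,-1}<0$. We show by induction that the corners of $V_t$ can be divided into at most $N_t+1$ groups of consecutive corners, such that a chain within one group has at most $4t+1$ elements. This is clear for $t=0$.

For $t\ge1$, group the inner corners according to the group of their parent. The parent map is nondecreasing, so each new group consists of consecutive inner corners. At most one group contains both signs, and this requires $S_{t,-1}<0$. Split that group at zero. Then insert each special corner into a neighboring group so that the groups remain consecutive. If there is no inner corner, use a single group.

A chain within a new group has at most three special corners. By Property 4, it has at most $4(t-1)+2$ inner corners. This completes the induction.

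The other claims follow because the valleys form a chain, and by Property 5. ■

**Remark 1** Properties 1–5 use nothing about $V_{t-1}$ except its domain. They remain true if $V_{t-1}$ is replaced by any other function with that domain.

## 4 An outsourcing model with concave inventory costs

Table 1 summarizes the results. The remainder of this section proves the new upper bounds.

**Table 1: Worst-case number of evaluations, with integer data and linear outsourcing costs**

| Outsourcing bound | Backlogging | Necessary | Sufficient |
|---|---|---|---|
| $u_t=0$ | any limits | $\Omega(T^2)$ | $O(T^2)$ * |
| $u_t=d_t$, or arbitrary | forbidden | $\Omega(T^3)$ | $O(T^3\log D)$ |
| $u_t\le d_t$ | unlimited | $\Omega(T^3)$ | $O(T^3\log D)$ |
| arbitrary | in $N$ periods | $\Omega((N+1)T^3)$ | $O((N+1)T^3\log D)$ |
| $u_t=d_t$ except in two periods | unlimited | $\Omega(T^4)$ | $O(T^4\log D)$ |

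\*: Chu and Chu (2007) for linear production costs with fixed charges, and Hwang and van den Heuvel (2012) in general. The other entries are proved in this paper.

Below, $m\ge1$ is a bound on the number of valleys of every period. By Property 5, $A_t$ and $V_t$ have $O(mT)$ corners. Theorem 1 lets us take $m=O(T^2)$, so a search in any of our lists takes $O(\log T)$ time.

### 4.1 Representation of the value functions

The corners do not determine $V_t$, since it is an unknown concave function between them. We therefore store the decisions as well. For each period we keep three items.

1. The sorted corners $I$ of $V_t$, with the values $V_t(I-1)$, $V_t(I)$ and $V_t(I+1)$.
2. A partition of the domain of $A_t$ into $O(m)$ intervals, called *runs*. On each run, $\varphi_t(y)$ is $y$, or $y-u_t$, or a constant.
3. A partition of $[S_{t-1,-1},S_{t,1}+d_t]$ into $O(mT)$ intervals. Each carries a corner $c$ attaining (7) throughout the interval, and the value $A_t(c)$.

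To compute $V_t(I)$, set $y=I+d_t$ and use

$$V_t(I)=h_t(I)+\min\{A_t(y),W_t(y)\}.\tag{8}$$

Item 3 gives $W_t(y)$ with one evaluation of $p_t$. Item 2 and (6) give $A_t(y)$ with at most *one* recursive call to $V_{t-1}$. Such a *lookup* therefore costs $O(T)$ evaluations and $O(T\log T)$ time.

### 4.2 Solving the outsourcing step

If $u_t=0$, then $\varphi_t$ is the identity. Suppose that $u_t\ge1$. The valleys can be read from item 1 of period $t-1$. In the domain of $A_t$, mark $v$ and $v+u_t$ for every valley $v$. A *gap* is a maximal interval of unmarked levels.

All levels of a gap have the same valleys in their windows. If there is such a valley, let $v^*$ be the smallest one that minimizes $f_t$ among them. The following property is proved in Appendix C.

**Property 6** *Each gap consists of three consecutive, possibly empty, intervals, on which $\varphi_t(y)$ equals $y-u_t$, $v^*$ and $y$, in this order.*

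For any $y$, the level $\varphi_t(y)$ is an end of the window or a valley. It is thus found with two lookups once the best valley of the window is known. One pass with a heap gives the best valley for all gaps and marked levels. Two binary searches per gap then produce item 2, with $O(m\log D)$ lookups in total.

We next list the corners of $A_t$ with their three values. The ends of the runs are tested directly, with $O(m)$ lookups. Inside a run on which $\varphi_t$ is constant, $A_t$ is affine and has no corner. Inside any other run, $A_t$ is a translate of $V_{t-1}$ plus a constant. There, its corners and their values are copied from item 1.

### 4.3 Solving the production step

We compute item 3 by the envelope method for concave transition costs (see Galil and Giancarlo 1989). Insert the corners of $A_t$ in increasing order, ignoring those above $S_{t,1}+d_t$. The first one is $S_{t-1,-1}$, and it covers the whole range.

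For $c<c'\le y$, the difference $p_t(y-c)-p_t(y-c')$ is nonincreasing in $y$. Hence a new corner $c'$ strictly improves the current envelope on a possibly empty interval that starts at $c'$. Binary search finds the other end with $O(\log D)$ evaluations.

Each insertion creates at most two intervals, and each interval is deleted at most once. With a balanced search tree, the step takes $O(mT\log D)$ evaluations and $O(mT\log T\log D)$ time.

### 4.4 Solving the global problem

The complete algorithm is the following.

1. Store the single corner $0$ of $V_0$.
2. For $t=1,\dots,T$ do
   - (a) Compute item 2 and the corners of $A_t$ as in Subsection 4.2.
   - (b) Compute item 3 as in Subsection 4.3.
   - (c) For each corner $c$ of $A_t$ such that $S_{t,-1}<c-d_t<S_{t,1}$, compute $V_t$ at $c-d_t$ and its two neighbors by (8), using the stored values of $A_t$. Test whether $c-d_t$ is a corner.
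   - (d) Test the special levels by lookups. Together with (c), this gives item 1.
3. Set $I_T=0$. For $t=T,\dots,1$ do
   - (a) Set $y=I_t+d_t$. If $A_t(y)\le W_t(y)$, set $c=y$. Otherwise let $c$ be the corner attaining $W_t(y)$.
   - (b) Set $x_t=y-c$, $I_{t-1}=\varphi_t(c)$ and $L_t=c-I_{t-1}$.

Property 3 shows that Steps 2(c) and 2(d) find every corner. The stored data therefore represent the exact functions (3)–(5), and Step 3 recovers an optimal plan.

Each period uses $O(m\log D)$ lookups and $O(mT\log D)$ further evaluations. In total, the algorithm needs

$$O(mT^2\log D)\ \text{evaluations}\quad\text{and}\quad O(mT^2\log T\log D)\ \text{time}.\tag{9}$$

Theorem 1 gives $m=O((N+1)T)$, and we obtain the following result.

**Theorem 2** *Under the assumptions of Section 2, problem (1)–(2) can be solved exactly with $O((N+1)T^3\log D)$ evaluations, in $O((N+1)T^3\log T\log D)$ time.*

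### 4.5 A cubic special case

Suppose that $u_t\le d_t$ for all $t$. The inventory level then cannot rise without production. If backlogging is also unlimited, the cost of the remaining periods is concave in the current backlog. We may therefore replace $V_t$ by its lower convex envelope on the nonpositive levels, which leaves at most one negative valley. Appendix D gives the details and proves the following theorem.

**Theorem 3** *If, in addition to the assumptions of Section 2, backlogging is unlimited and $u_t\le d_t$ for all $t$, the problem can be solved exactly with $O(T^3\log D)$ evaluations, in $O(T^3\log T\log D)$ time.*

## 5 Lower bounds

In this section, an algorithm receives all data except the functions $h_t$, and only evaluations of these functions are counted. It may be randomized, and it must return an optimal plan with probability at least $2/3$.

Our cost functions $h_t$ are specified at integers and interpolated linearly. An evaluation at a real level reveals at most two integer entries, so it suffices to count evaluations at integers.

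**Theorem 4** *The following numbers of evaluations are necessary in the worst case.*

*(a) $\Omega(T^2)$ without outsourcing, even if backlogging is forbidden.*

*(b) $\Omega(T^3)$ when $u_t=d_t$ for all $t$, both with forbidden and with unlimited backlogging.*

*(c) $\Omega(NT^3)$ when backlogging is allowed in at most $N$ periods, $2\le N<T$, and $\Omega(T^4)$ when it is unlimited. Both bounds hold even if $u_t=d_t$ in all but two periods.*

*The instances have $D=O(T^3)$, nonnegative costs, nondecreasing holding costs, and linear production costs with fixed charges. In (b) and (c), the storage capacity is the same in all periods $1,\dots,T-1$.*

The proof occupies the rest of this section. Each construction has a parameter $n\ge2$ proportional to $T$. Periods with zero demand are appended to reach exactly $T$ periods.

### 5.1 Hiding a discount

The following is a standard adversary argument.

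**Property 7** *Suppose that an instance has $n$ test periods and $R$ positive levels with two properties. For each test period $t$ and each of these levels $I$, some optimal plan has $I_t=I$. Moreover, lowering the single entry $h_t(I)$ by some $\delta>0$ gives an admissible instance. Then at least $\frac23nR-n$ evaluations are necessary on one of these $nR$ variants.*

**Proof.** Every optimal plan of variant $(t,I)$ has $I_t=I$. A given plan is therefore optimal for at most $n$ variants.

Suppose that the algorithm makes at most $E$ evaluations on every variant. Fix its random choices and run it on the original instance, stopping it if it asks for more than $E$ evaluations. On all but at most $E$ variants its run is identical and returns the same plan. It is thus correct on at most $E+n$ variants. Averaging over the random choices gives $E+n\ge\frac23nR$. ■

In all our instances, the holding cost of a test period has second difference $-2/n$. Lowering one entry by $\delta=1/n$ preserves concavity. It remains to construct many optimal plans.

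For convenience, we use negative prices and nonmonotone holding costs, and we prescribe some decisions. Appendix E removes these conveniences.

**Proof of Theorem 4(a).** For $i=1,\dots,n$, period $i$ has zero demand, storage bound $i$, no holding cost, and production cost $i^2$ for any positive quantity. Then come $n$ test periods with zero demand, no production, storage bound $n$ and holding cost $-I^2/n$. The last period has demand $n$ and free production.

Entering the test periods at level $X\ge1$ requires production in some period $i\in[X,n]$. The cheapest way is to produce $X$ units in period $X$, at cost $X^2$. Every level $X\in[1,n]$ is thus used by a plan of cost zero, and no plan costs less. Apply Property 7 with $R=n$. ■

### 5.2 Outsourcing alone

For a positive integer $w$, put $\omega_w(z)=\rho(w-\rho)$, where $\rho=z\bmod w$. This function is even and has period $w$. It vanishes at multiples of $w$ and is at least $1$ at all other integers. Define

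$$\psi_{k,w}(z)=\omega_w(z)-z(kw-z),\qquad 0\le z\le kw.\tag{10}$$

This is the linear interpolation of $z^2-kwz$ between the multiples of $w$. It is convex, with slope $(2i-1-k)w$ on its $i$th segment.

A *block* $(k,w,\alpha)$, where $\alpha>0$, consists of $k$ periods with $d_t=u_t=w$. The $i$th of them has outsourcing price $\alpha(2i-1-k)w$. The least outsourcing cost of $z$ units in the block is $\alpha\psi_{k,w}(z)$.

In the next two constructions, period 1 has $d_1=u_1=0$. We prescribe that it fills the storage capacity $S$ and that no other period produces. Test periods have $d_t=u_t=0$. Inventory costs are zero unless stated otherwise, and constants in them are dropped. Given $Z$, we write $Q(X)=X(Z-X)$.

**Proof of Theorem 4(b).** Let $Z=n^2$ and $S=n^2+n$. The horizon is as follows, where $z_1,z_2,z_3$ are the quantities outsourced in the blocks.

| Periods | Final inventory level | Inventory cost |
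|---|---|---|
| period 1 | $S$ | |
| block $(n,n,n^2)$ | $z_1+n$ | $n^2Q(z_1)$ in the last period |
| block $(n,1,1)$ | $X=z_1+z_2$ | |
| $n$ test periods | $X$ | $Q(X)/n$ in each period |
| block $(n,n,1)$ | $X+z_3-Z=0$ | |

Each inventory cost is a concave quadratic function of the level of its period. The level never rises and goes from $S$ to $0$. The bounds therefore hold whether or not backlogging is allowed.

Since $Q(X)=Q(z_3)$, equation (10) shows that the least cost for given $z_1,z_2,z_3$ is

$$n^2\omega_n(z_1)-z_2(n-z_2)+\omega_n(z_3).$$

If $n$ does not divide $z_1$, this is at least $n^2-n^2/4>0$. Otherwise $z_3\equiv-z_2\pmod n$, and the cost is zero.

Every $X\in[1,n^2]$ is obtained with $z_1=n\lfloor X/n\rfloor$ and $z_2=X-z_1$. Property 7 applies with $R=n^2$, and the horizon has $4n+1$ periods. ■

### 5.3 Outsourcing with backlogging

A block creates a convex function of an outsourced quantity. Backlogging also lets us create a convex function of an inventory *level*.

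Let $w=n^2$ and $Z=kw$, where $1\le k\le n$. A *sweep* of weight $\alpha$ consists of $k$ periods with $d_t=u_t=w$, in which we prescribe $L_t=0$. Each has holding cost $2\alpha wI$ and zero backlogging cost. The period just before the sweep receives the additional holding cost $\alpha(1-k)wI$. A plan that enters the sweep at level $X\in[0,Z]$ pays

$$\alpha\Big[(1-k)wX+2w\sum_{i=1}^k\max(X-iw,0)\Big]=\alpha\psi_{k,w}(X),\tag{11}$$

since both sides vanish at zero and have the same slopes.

A *refill* is a period with zero demand in which we prescribe $L_t=u_t>0$. Refills are the only periods with $u_t\ne d_t$.

**Proof of Theorem 4(c).** Let $S=Z+w$, $\beta=n^2$ and $\gamma=n^6$. The horizon is as follows, where $z_1,\dots,z_5$ are the quantities outsourced in the blocks.

| Periods | Final inventory level | Inventory cost, apart from (11) |
|---|---|---|
| period 1 | $S$ | |
| block $(k,w,\gamma)$ | $z_1+w$ | $\gamma Q(z_1)$ in the last period |
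| block $(n,n,\beta)$ | $X=z_1+z_2$ | $\beta Q(X)$ in the last period |
| sweep of weight $\beta$ | $X-Z$ | |
| refill of $Z+n$ | $X+n$ | |
| block $(n,1,1)$ | $Y=X+z_3$ | |
| $n$ test periods | $Y$ | $Q(Y)/n$ in each period |
| sweep of weight $1$ | $Y-Z$ | |
| refill of $Z+w$ | $Y+w$ | |
| block $(n,n,1)$ | $Y+z_4$ | $\gamma Q(Y+z_4)$ in the last period |
| block $(k,w,\gamma)$ | $Y+z_4+z_5-Z=0$ | |

The last row gives $z_1+\dots+z_5=Z$, so $X,Y\in[0,Z]$. Between refills the level never rises. It therefore never exceeds $S$, and it is negative only in the $2k$ sweep periods. We may allow backlogging in those periods only, or in all periods before the last.

By (10), (11) and $Q(Y+z_4)=Q(z_5)$, the least cost for given $z_1,\dots,z_5$ is

$$\Phi=\gamma\,[\omega_w(z_1)+\omega_w(z_5)]+\beta\,[\psi_{n,n}(z_2)+\omega_w(X)]+\psi_{n,1}(z_3)+[\psi_{n,n}(z_4)+\omega_w(Y)].$$

If $w$ fails to divide $z_1$ or $z_5$, then

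$$\Phi\ge\gamma-\beta n^4/4-n^2/4-n^4/4>0.$$

Otherwise $X\equiv z_2$ and $Y\equiv-z_4\pmod w$. As $z_2,z_4\in[0,w]$, we get $\omega_w(X)=z_2(w-z_2)$ and $\omega_w(Y)=z_4(w-z_4)$. Hence

$$\Phi=\beta\,\omega_n(z_2)-z_3(n-z_3)+\omega_n(z_4).$$

If $n$ does not divide $z_2$, this is at least $\beta-n^2/4>0$. If it does, then $z_4\equiv-z_3\pmod n$ and $\Phi=0$. The minimum is therefore zero.

Every $Y\in[1,Z]$ attains this minimum. Indeed, write $Y=z_1+z_2+z_3$ with $w\mid z_1$, $n\mid z_2$, $0\le z_2<w$ and $0\le z_3<n$. Write $Z-Y=z_5+z_4$ with $w\mid z_5$ and $0\le z_4<w$. Property 7 applies with $R=kn^2$ and gives $\Omega(kn^3)$ evaluations.

The horizon has $4n+4k+3$ periods and $D=O(n^3)$. Take $n=\lfloor(T-3)/8\rfloor$. Choose $k=\min\{n,\lfloor N/2\rfloor\}$ for the first claim and $k=n$ for the second. ■

Parts (b) and (c) together give the bound $\Omega((N+1)T^3)$ for every $N$.

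## 6 Conclusion

We have studied lot sizing with bounded inventory, bounded linear outsourcing and general concave production and inventory costs. For integer data the problem is polynomially solvable. When the total demand is polynomial in $T$, the worst-case number of evaluations is determined within a factor $O(\log T)$. Its order is $T^2$ for backlogging alone, $T^3$ for outsourcing alone and $T^4$ for the two together. Under unlimited backlogging, restricting outsourcing to the demand of the period brings the order back to $T^3$, and two exceptions to this restriction restore $T^4$.

Two questions remain. One is whether the factor $\log D$ can be removed. The other is whether Theorem 3 extends to limited backlogging, where the cost of the remaining periods need not be concave in the backlog.

## A Proof of Property 1

Suppose that $y<z$ and $\varphi_t(z)<\varphi_t(y)$. Then

$$y-u_t\le z-u_t\le\varphi_t(z)<\varphi_t(y)\le y<z,$$

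so both minimizers lie in both windows. Thus $f_t(\varphi_t(z))\le f_t(\varphi_t(y))$, which contradicts the choice of $\varphi_t(y)$ as the smallest minimizer. Hence $\varphi_t$ is nondecreasing.

Let $r\in P_{A_t}(y)$, $v=\varphi_t(y)$ and $L=y-v$. Outsourcing the same quantity $L$ gives

$$A_t(y\pm1)\le V_{t-1}(v\pm1)+\lambda_tL,\qquad A_t(y)=V_{t-1}(v)+\lambda_tL.$$

Therefore $P_{A_t}(y)\subseteq P_{V_{t-1}}(v)$.

If $L>0$, outsourcing one unit less gives $A_t(y)-A_t(y-1)\ge\lambda_t$, so $r>\lambda_t$. If $L<u_t$, outsourcing one unit more gives $A_t(y+1)-A_t(y)\le\lambda_t$, so $r<\lambda_t$. These two conclusions cannot both hold, so $L\in\{0,u_t\}$. ■

## B Proof of Property 2

If the minimum in (4) is attained at some $x\ge1$, then

$$B_t(y-1)+B_t(y+1)\le2A_t(y-x)+p_t(x-1)+p_t(x+1)\le2B_t(y),$$

and $P_{B_t}(y)$ is empty. Otherwise $B_t(y)=A_t(y)$. Since $B_t\le A_t$ everywhere, the inclusion follows.

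For the second claim, let $c\le y$ be the largest minimizer of $A_t(c)+p_t(y-c)$. If $c=y$, then $B_t(y)=A_t(y)$. If $c<y$, the value at $c+1$ is strictly larger and the value at $c-1$ is no smaller. Adding these two inequalities gives

$$A_t(c-1)+A_t(c+1)-2A_t(c)>2p_t(y-c)-p_t(y-c-1)-p_t(y-c+1)\ge0.$$

Hence $c$ is a corner and $B_t(y)=W_t(y)$. Both $A_t(y)$ and $W_t(y)$ are always at least $B_t(y)$, which completes the proof. ■

## C Proof of Property 6

If the smallest minimizer lies strictly inside the window, it is a valley, and it must be $v^*$. Thus $\varphi_t(y)\in\{y-u_t,v^*,y\}$. Let $y$ and $y+1$ belong to the gap.

Suppose that $\varphi_t(y)=y$. Then $f_t(y-1)>f_t(y)$. Since $y$ is not a valley, $f_t(y+1)<f_t(y)$. It follows that $\varphi_t(y+1)=y+1$.

Suppose that $\varphi_t(y+1)=a$, where $a=y+1-u_t$. Then $f_t(a)\le f_t(a+1)$. Since $a$ is not a valley, $f_t(a-1)\le f_t(a)$. It follows that $\varphi_t(y)=a-1=y-u_t$.

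The levels with $\varphi_t(y)=y-u_t$ thus form an initial part of the gap, and those with $\varphi_t(y)=y$ form a final part. ■

## D Proof of Theorem 3

Put $\bar V_0=V_0$. In this appendix, $V_t$ denotes the result of (3)–(5) with $\bar V_{t-1}$ in place of $V_{t-1}$. The function $\bar V_t$ equals $V_t$ at positive levels and equals the lower convex envelope of the restriction of $V_t$ to $[S_{t,-1},0]$ elsewhere. Remark 1 applies.

We have $\bar V_t\le V_t$, with equality at nonnegative levels and at corners of $\bar V_t$. Every corner of $\bar V_t$ is therefore a corner of $V_t$.

**The optimal value is unchanged.** Let $G_t(I)$ be the least cost of periods $t+1,\dots,T$ starting from level $I$. It is finite for $S_{t,-1}\le I\le0$. We claim that it is concave there.

Take $S_{t,-1}<I<0$ and an optimal continuation. The level cannot rise without production and must end at zero, so there is a first production period $j>t$. For $t\le s<j$, we have $-d_{0,s}<I_s<0$. We may therefore add $\pm1$ to all these levels and subtract the same amount from $x_j$. Both modified plans are feasible. Concavity of $p_j$ and of the backlogging costs gives $G_t(I-1)+G_t(I+1)\le2G_t(I)$, as claimed.

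Between consecutive vertices of the envelope, $\bar V_t+G_t$ is concave. Its minimum there is attained at a vertex, where $\bar V_t=V_t$. Together with the recursion, this gives

$$\min(\bar V_t+G_t)=\min(V_t+G_t)=\min(\bar V_{t-1}+G_{t-1}).$$

Hence $\bar V_T(0)=G_0(0)$, which is the optimal value.

**There are few valleys.** A positive inner corner $I$ has a parent at least $I+d_t-u_t>0$. The only positive special level is $S_{t,1}$. By Property 4 and induction, a chain of positive corners of $\bar V_t$ has at most $2t$ elements. By convexity, there is at most one negative valley. Counting level $0$ as well, we may take $m=2T+2$. Property 5 again gives $O(mT)$ corners.

**Implementation.** The vertices of the envelope are corners of $V_t$ or the level $0$. A convex hull scan of item 1, together with $V_t(0)$, finds them in $O(mT)$ time. A lookup of $\bar V_t$ at a nonpositive level is then an interpolation. At a positive level it proceeds as before. This also gives item 1 for $\bar V_t$. Bound (9) holds with $m=O(T)$.

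**Recovery of a plan.** We show that Step 3 of the algorithm visits only levels $I_t$ that are nonnegative or are corners of $\bar V_t$. This is true for $I_T=0$. Assume it for $I_t$.

If the step uses $W_t$, then $c$ is a corner of $A_t$, so $I_{t-1}$ is a corner of $\bar V_{t-1}$ by Property 1. Otherwise $I_{t-1}=\varphi_t(I_t+d_t)$, and there are three cases.

- If $I_t\ge0$, then $I_{t-1}\ge I_t+d_t-u_t\ge0$.
- If $I_t=S_{t,-1}<0$, then $I_{t-1}=S_{t-1,-1}$, which is a corner.
- In the remaining case, $I_t$ is an inner corner of $V_t$ and $I_{t-1}$ is its parent.

Thus $\bar V_t=V_t$ at every visited level. The recovered plan is feasible and has true cost $\bar V_T(0)$. ■

## E Normalization of the instances of Section 5

Call an integer plan *regular* if it follows the prescribed decisions. Regular plans have nonnegative inventory outside the sweeps. Set all backlogging costs to zero, and subtract a constant from each holding cost so that $h_t(0)=0$. We then make three changes.

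1. For each period $t$ outside the sweeps, add $cI$ to the holding cost, with $c$ so large that all its slopes are at least $1$. Subtract $c$ from the unit production and outsourcing prices of every period $s\le t$. Since $I_t=\sum_{s\le t}(x_s+L_s)-d_{0,t}$, the costs of all regular plans change by the same amount. The holding costs remain nonnegative and nondecreasing after a discount of $1/n$.

2. Let $M$ exceed the difference between the costs of any two feasible integer plans. Impose a fixed charge $M$ wherever production is prohibited. Raise the outsourcing price by $M$ in the sweeps. Lower the price by $M$ for the refills and for the production that fills the storage in period 1. The costs of all regular plans again change equally. Any other integer plan pays at least $M$ more in these new terms, so it is not optimal.

3. Add one large constant to all unit production and outsourcing prices, making them nonnegative. Every feasible plan obtains exactly $D$ units, so all costs change equally.

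The optimal integer plans of the resulting instance are exactly the cheapest regular plans found in Section 5. By Section 2, they are also optimal among all real plans. The second differences in the test periods are unchanged, so Property 7 applies as stated. ■

## References

Chu, C., Chu, F., Zhong, J. and Yang, S. (2013). A polynomial algorithm for a lot-sizing problem with backlogging, outsourcing and limited inventory. *Computers & Industrial Engineering* 64, 200–210.

Chu, F. and Chu, C. (2007). Polynomial algorithms for single-item lot-sizing models with bounded inventory and backlogging or outsourcing. *IEEE Transactions on Automation Science and Engineering* 4, 233–251.

Florian, M., Lenstra, J.K. and Rinnooy Kan, A.H.G. (1980). Deterministic production planning: algorithms and complexity. *Management Science* 26, 669–679.

Galil, Z. and Giancarlo, R. (1989). Speeding up dynamic programming with applications to molecular biology. *Theoretical Computer Science* 64, 107–118.

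Halman, N., Orlin, J.B. and Simchi-Levi, D. (2012). Approximating the nonlinear newsvendor and single-item stochastic lot-sizing problems when data is given by an oracle. *Operations Research* 60, 429–446.

Hashimoto, H., Ibaraki, T., Imahori, S. and Yagiura, M. (2006). The vehicle routing problem with flexible time windows and traveling times. *Discrete Applied Mathematics* 154, 2271–2290.

Hwang, H.-C. and van den Heuvel, W. (2012). Improved algorithms for a lot-sizing problem with inventory bounds and backlogging. *Naval Research Logistics* 59, 244–253.

Hwang, H.-C., van den Heuvel, W. and Wagelmans, A.P.M. (2013). The economic lot-sizing problem with lost sales and bounded inventory. *IIE Transactions* 45, 912–924.

Koca, E., Yaman, H. and Aktürk, M.S. (2014). Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing* 26, 767–779.

Love, S.F. (1973). Bounded production and inventory models with piecewise concave costs. *Management Science* 20, 313–318.

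Mehiri, E.-M., Absi, N. and Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Papadopoulos, K. (2026). Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Zhong, J., Chu, F., Chu, C. and Yang, S. (2016). Polynomial dynamic programming algorithms for lot sizing models with bounded inventory and stockout and/or backlogging. HAL: hal-01180405.
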